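# The Price of a Safe Step: Sharp Query Bounds for Anytime-Feasible Optimization Under Gradient Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** Anytime-feasible methods can tolerate bounded gradient errors by choosing steps that are safe for every admissible gradient. Such methods often evaluate the objective and constraints exactly, but use these values only to test a step. We determine how much the same evaluations are worth when they are used to choose it. Measure the KKT residual in units of the gradient error. We show that $k$ extra evaluations guarantee a feasible descent step whenever the residual exceeds
$$c_k=\frac{1}{1-2^{-(k+1)}}=2,\ \tfrac43,\ \tfrac87,\ \tfrac{16}{15},\ \dots,$$
in any dimension and with any number of constraints. No deterministic rule has a smaller threshold, for any $k$. A single step at residual $1+\delta$ can therefore require about $\log_2(1/\delta)$ evaluations. Over a whole run, the cost per step is exponentially smaller but still unbounded: reaching residual $1+\delta$ from an objective gap $\Delta$ takes deterministic anytime-feasible methods $\Theta\big(\Delta\delta^{-1}\log\log(1/\delta)\big)$ queries. The upper bounds are attained by solving second-order cone programs and querying only strictly feasible points.

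## I. INTRODUCTION

An optimizer in a control loop may be stopped at any moment, so each of its iterates must be safe to apply. Sharifi, Wang, and Fazlyab [1] obtain this property when gradients are known up to bounded errors and function values are exact. Their search direction solves a second-order cone program (SOCP) that guards against all admissible errors. If the direction vanishes at a strictly feasible point, the objective gradient is at most *twice* its error bound.

In that method, the exact values at trial points serve only to accept or reject a step size. Yet one evaluation near the iterate reveals a directional derivative of the objective and of every constraint at once, and so it slices all the uncertainty balls. This raises a question: *how much of the factor two does each evaluation remove?* With $n$ variables and $m$ constraints, one could spend $n$ evaluations on full finite differences, or $m+1$ on the span of the gradient estimates. Both are expensive in trajectory optimization, where $n$ and $m$ grow with the horizon.

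We answer the question with bounds that involve neither $n$ nor $m$. First, we give a rule for choosing $k$ evaluations that lowers the factor from $2$ to $c_k$ (Theorem 1). Next, we apply the rule at several step lengths, so that an iteration that needs many evaluations also makes more progress. This reaches the factor $1+\delta$ in $O(\Delta\delta^{-1}\log\log(1/\delta))$ queries (Theorem 2). Finally, we prove that the constant $c_k$ and the iterated logarithm are both optimal (Theorems 3 and 4).

### A. Related Work

With exact gradients, feasible iterates are produced by feasible-direction methods [2] and by methods built on upper models of the constraints [3]. Our step subproblem is a robust form of the min-max subproblem in [2]. In that setting, constraints do not worsen the order of the evaluation complexity [4]. Under a constraint qualification, they do not worsen the order of the arithmetic complexity either [5].

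With bounded noise, the SQP methods of [6], [7] approach a neighborhood of a stationary point, without keeping the iterates feasible. Feasible iterations under gradient uncertainty are studied in real-time optimization [8] and in [1], which is the closest work and the source of our model.

Measuring only a few directional derivatives is an established idea. Directional modifier adaptation [9], [10] selects the directions from a process model. For unconstrained problems, [11] takes finite differences along a basis of a hint subspace. Our contribution is a selection rule that is minimax optimal, together with the resulting sharp bounds. We know of no earlier result of either kind for this model.

The lower bounds use resisting oracles [12] and the zero-chain principle of [13]. For affine functions, an evaluation is a matrix–vector product, and finding a feasible descent direction is a linear separation problem. Its query complexity is studied in [14], where no approximate copy of the matrix is given and the cost is polynomial in the inverse margin.

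## II. BACKGROUND AND PROBLEM STATEMENT

### A. Problem Statement

Let $[m]=\{1,\dots,m\}$ and consider
$$f^\star=\inf_{x\in\mathbb R^n}\{f_0(x)\ :\ f_i(x)\le0,\ i\in[m]\}.\tag{1}$$
A *value query* at $x$ returns $f_0(x),\dots,f_m(x)$. A *gradient query* also returns estimates $\hat g_i$ with
$$\|\hat g_i-\nabla f_i(x)\|\le\epsilon_i,\qquad i=0,\dots,m,$$
where the bounds $\epsilon_i>0$ are known.

**Assumption 1 (Smoothness).** Each $\nabla f_i$ is $L_i$-Lipschitz, and a positive number $L\ge\max_iL_i/\epsilon_i$ is known.

**Assumption 2 (Initialization).** A strictly feasible point $x^0$ is given, and $L(f_0(x^0)-f^\star)/\epsilon_0\le\Delta<\infty$.

We replace $f_i(x)$ by $(L/\epsilon_i)f_i(x/L)$. From now on, **all gradients are 1-Lipschitz, all error bounds equal 1, and $f_0(x^0)-f^\star\le\Delta$.**

At a feasible point, put $b_0=0$ and $b_i=-f_i(x)$ for $i\in[m]$. Let $\Lambda$ be the probability simplex on $\{0,\dots,m\}$. A subscript $\mu\in\Lambda$ denotes an average, as in $b_\mu=\sum_i\mu_ib_i$ and $\hat g_\mu=\sum_i\mu_i\hat g_i$.

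**Definition 1 (Residual).** For feasible $x$, let
$$\sigma(x)=\min_{\mu\in\Lambda}\Big\{\Big\|\sum_{i=0}^m\mu_i\nabla f_i(x)\Big\|+b_\mu\Big\}=\max_{\|v\|\le1}\ \min_{0\le i\le m}\{\nabla f_i(x)^\top v+b_i\}.\tag{2}$$

The two expressions agree by the minimax theorem. In the original units, $\sigma(x)<c$ means that some $\lambda\in\mathbb R^m_+$ satisfies
$$\Big\|\nabla f_0(x)+\sum_{i=1}^m\lambda_i\nabla f_i(x)\Big\|+L\sum_{i=1}^m\lambda_i|f_i(x)|<c\Big(\epsilon_0+\sum_{i=1}^m\lambda_i\epsilon_i\Big).$$
Thus $\sigma$ compares the KKT error with the uncertainty in the Lagrangian gradient.

No constraint qualification is needed below, but one is needed to bound $\lambda$. If a unit vector $d$ satisfies $\nabla f_i(x)^\top d+Lf_i(x)\le-c'\epsilon_i$ for all $i\in[m]$, with $c'>c$, then the last display gives $\sum_i\lambda_i\epsilon_i\le(\|\nabla f_0(x)\|+c\epsilon_0)/(c'-c)$.

**Definition 2 (Anytime feasibility).** A method is *anytime feasible* if its gradient queries and its output are feasible. Its value queries are unrestricted.

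This allows infeasible line-search trials, so it includes the method of [1]. Our own methods never query an infeasible point.

### B. Safe Sequential SOCP

In our units, the direction of [1] minimizes $\frac12\|u\|^2+\hat g_0^\top u+\|u\|$ subject to
$$\hat g_i^\top u+\|u\|+\alpha f_i(x)+w_i\|u\|^2\le0,\qquad i\in[m],$$
where $\alpha,w_i>0$. The term $\hat g_i^\top u+\|u\|$ is the support function of the unit ball around $\hat g_i$. Progress stops when *some* gradients in these balls make $x$ stationary. The true gradients may lie on the opposite sides of the balls, at distance two.

## III. SEQUENTIAL SOCP WITH PROBES

### A. Robust Steps from Refined Uncertainty Sets

Fix a strictly feasible $x$, estimates $\hat g_i$ at $x$, and a tolerance $\zeta\in(0,1/4]$. The $j$-th *probe* at $x$ picks a unit vector $e_j$ orthogonal to $e_1,\dots,e_{j-1}$ and makes a value query at $x+h_je_j$, where
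$$h_j=\min\Big\{2^{-j}\zeta,\ \min_{i\in[m]}\frac{b_i}{\|\hat g_i\|+2}\Big\}.$$
Let $S$ be the span of the directions probed so far and $P$ the orthogonal projector onto $S$. Write $P^\perp=I-P$ and $r=1+\zeta$, and define
$$p_i=\sum_j\frac{f_i(x+h_je_j)-f_i(x)}{h_j}\,e_j,\qquad \mathcal U_i=\{g:\ Pg=p_i,\ \|g-\hat g_i\|\le r\}.$$

**Lemma 1 (Validity of probes).** All probe points are strictly feasible. For any finite sequence of probes at $x$, there are fixed vectors $g_i$ with $\|g_i-\nabla f_i(x)\|\le\zeta$ that lie in $\mathcal U_i$ before and after each probe.

*Proof.* For $i\in[m]$, smoothness gives $f_i(x+h_je_j)\le-b_i+h_j(\|\hat g_i\|+1)+h_j^2/2<0$. Each difference quotient is within $h_j/2$ of $e_j^\top\nabla f_i(x)$, and $\sum_jh_j\le\zeta$. Take $g_i=p_i+P^\perp\nabla f_i(x)$, with $p_i$ and $P$ as they are after the last probe. ∎

The support function of $\mathcal U_i$ is
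$$H_i(u)=(p_i+P^\perp\hat g_i)^\top u+\sqrt{r^2-\|p_i-P\hat g_i\|^2}\ \|P^\perp u\|.$$
For a step length $s\in(0,1]$, we compute a step from the SOCP
$$\min_{\|u\|\le s}\ \max_{0\le i\le m}\{H_i(u)-b_i\}.\tag{STEP}$$
A second SOCP decides whether to take this step and, if not, where to probe:
$$\min_{\mu\in\Lambda,\ y\in\mathbb R^n}\ \|\hat g_\mu-y\|\quad\text{s.t.}\quad Py=p_\mu,\qquad s\|y\|+b_\mu\le s^2.\tag{PROBE}$$
Its value is the smallest error in a Lagrangian gradient that agrees with the measurements and makes $x$ nearly stationary. The value is $+\infty$ if the program is infeasible.

**Proposition 1 (Safe descent).** Suppose that $\zeta\le s/4$ and that the value of (PROBE) exceeds $r$. Then every solution $u$ of (STEP) satisfies
$$f_0(x+u)\le f_0(x)-s^2/4,\qquad f_i(x+u)\le-s^2/4,\quad i\in[m].\tag{3}$$

*Proof.* See Appendix A.

When this test fails, we probe along the estimated Lagrangian gradient at the minimizing multiplier.

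> **Algorithm 1: Refine$(s,k)$**
>
> For $j=0,\dots,k$:
> 1. Solve (PROBE). If its value exceeds $r$, return a solution $u$ of (STEP).
> 2. Let $(\mu_j,y_j)$ be a minimizer. If $j<k$ and $P^\perp\hat g_{\mu_j}\ne0$, probe in the direction of $P^\perp\hat g_{\mu_j}$.
>
> If the loop ends, return "blocked".

The routine makes at most $k$ probes. Suppose that it starts from a subspace $S_0$ and returns "blocked". For $0\le j\le k$, put $S_{j+1}=S_j+\operatorname{span}\{\hat g_{\mu_j}\}$, and let $P_j$ be the projector onto $S_j$. The probed subspace on exit is $S_k$. Fix a maximizer $v$ in (2), and set
$$R_j=\|\hat g_{\mu_j}-y_j\|,\quad R_{-1}=0,\quad \rho_j=\|P_jv\|,\quad E_j=\frac{R_{j-1}^2+\rho_j^2}{2},\quad A=\frac{1+r^2}{2}.$$
The potential $E_j$ records how much gradient error is needed to explain the blockage and how much of $v$ has been found. Each round essentially doubles it.

**Lemma 2 (Doubling).** Let $\gamma_j=\sigma(x)-\zeta-A-s\max\{s,\rho_{j+1}\}$. For $0\le j\le k$,
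$$A\ge E_{j+1}\ge2E_j+\gamma_j,\qquad R_j\rho_{j+1}\ge E_j+\gamma_j.\tag{4}$$

*Proof.* See Appendix B.

**Theorem 1 (Value of $k$ evaluations).** Let $k\ge0$, $s\in(0,1]$, and $\zeta\le s/4$. If $x$ is strictly feasible and $\sigma(x)>c_k+2s$, then Refine$(s,k)$ returns a step satisfying (3).

*Proof.* Suppose that it returns "blocked". Since $\gamma_j\ge\sigma(x)-\zeta-A-s$ and $E_0\ge0$, Lemma 2 gives
$$A\ge(2^{k+1}-1)(\sigma(x)-\zeta-A-s).$$
Hence $\sigma(x)\le c_kA+\zeta+s$. Using $A\le1+3\zeta/2$ and $c_k\le2$, we get $\sigma(x)\le c_k+4\zeta+s\le c_k+2s$, a contradiction. ∎

Repeating the routine therefore reaches a point with $\sigma\le c_k+2s$ within $4\Delta/s^2$ steps. For $k=0$, this is a counterpart of the factor two in [1] that also accounts for nearly active constraints. One probe per step already lowers the factor to $4/3$.

### B. Sequential SOCP with Increasing Step Lengths

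Theorem 1 reaches $\sigma\le1+\delta$ with $O(\Delta\delta^{-2})$ steps of $O(\log(1/\delta))$ probes each. Both factors can be improved. If $\sigma(x)>1+\delta$, a blocked call has found a substantial part of $v$. We therefore respond to a blocked call by trying a *longer* step.

> **Algorithm 2: Safe Sequential SOCP with Probes**
>
> Given $\delta\in(0,1/2]$, set $x=x^0$, $\zeta=\delta/32$, and $K=6+\lceil\log_2\log_2(1/\delta)\rceil$.
> 1. Make a gradient query at $x$. Set $S=\{0\}$ and $\theta=\sqrt\delta$.
> 2. Call Refine$(\theta/8,K)$, keeping all earlier probes at $x$.
> 3. If it returns $u$, set $x\leftarrow x+u$ and go to step 1.
> 4. Otherwise double $\theta$. If $\theta\le2$, go to step 2. If not, return $x$.

**Theorem 2 (Strict feasibility and complexity).** Under Assumptions 1 and 2, Algorithm 2 queries only strictly feasible points, decreases $f_0$ at every step, and returns $x$ with $\sigma(x)\le1+\delta$. It makes at most $1+256\Delta/\delta$ gradient queries, and at most
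$$(K+1)\Big(\frac{256\Delta}{\delta}+2+\log_2\frac1\delta\Big)$$
queries in total.

*Proof.* See Appendix C.

These bounds do not depend on $n$, on $m$, or on the size of the gradients.

## IV. LOWER BOUNDS

We first show that no other use of $k$ queries improves on Theorem 1, even for linear programs.

**Theorem 3 (Optimality of $c_k$).** Fix $k\ge0$, $c<c_k$, and $\tau>0$. There are $n$ and $m$ for which the following holds. Let a deterministic method make a gradient query at $x^0=0$, make at most $k$ further queries of either kind at arbitrary points, and then propose a direction $u$. Then there is an instance with affine $f_0,\dots,f_m$ and finite $f^\star$ such that:

- $x^0$ is strictly feasible and $\sigma(x^0)>c$;
- every feasible point $x^0+tu$, $t\in\mathbb R$, has objective value at least $f_0(x^0)-\tau$.

*Proof.* See Appendix E.

Thus, knowing that $\sigma(x)>c$, one can guarantee a positive decrease with $k$ evaluations if $c>c_k$, and cannot if $c<c_k$. The case $k=0$ covers the direction of [1] followed by any line search.

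Theorem 3 concerns one step. The next result concerns a whole run, and allows the method to reuse everything it has learned.

**Theorem 4 (Optimality of the total cost).** There are absolute constants $c,\delta_0>0$ with the following property. For all $\delta\in(0,\delta_0]$ and $\Delta\ge2$, there are $n$ and $m$ such that every deterministic anytime-feasible method that guarantees $\sigma\le1+\delta$ under Assumptions 1 and 2 makes at least
$$c\,\frac{\Delta}{\delta}\,\log\log\frac1\delta$$
queries on some instance.

*Proof.* See Appendix F.

Theorems 2 and 4 match up to an absolute constant. Letting $\delta\to0$ shows that these methods cannot guarantee $\sigma\le1$ with a budget independent of $n$ and $m$.

The iterated logarithm is caused by having many constraints. All probes at one iterate lie in the span of the $m+1$ estimates, so for bounded $m$ Algorithm 2 makes only $O(\Delta/\delta)$ queries.

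## V. CONCLUSION

We quantified what exact function values contribute to safe optimization with uncertain gradients. With $k$ evaluations, the threshold for a guaranteed feasible descent step is exactly $(1-2^{-(k+1)})^{-1}$ times the noise level. Coming within a factor $1+\delta$ of the noise level takes $\Theta(\Delta\delta^{-1}\log\log(1/\delta))$ queries.

Our bounds count queries, not the work of solving the SOCPs. Unlike the method of [1], our algorithms use a known smoothness bound. The lower bounds concern deterministic methods and use large $n$ and $m$. We leave open whether randomization, or gradient queries at infeasible points, can remove the iterated logarithm.

## VI. APPENDIX

### A. Proof of Proposition 1

Let $\mathcal C$ be the convex hull of $\bigcup_i(\mathcal U_i\times\{b_i\})$, which is compact. Each of its points has the form $(y,b_\mu)$ with $Py=p_\mu$ and $\|y-\hat g_\mu\|\le r$. Since the value of (PROBE) exceeds $r$, each such point satisfies $s\|y\|+b_\mu>s^2$. By the minimax theorem, the value of (STEP) is
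$$\min_{\|u\|\le s}\ \max_{(y,\beta)\in\mathcal C}(y^\top u-\beta)=-\min_{(y,\beta)\in\mathcal C}(s\|y\|+\beta)<-s^2.$$
The vectors of Lemma 1 therefore satisfy $g_i^\top u\le b_i-s^2$. For $0\le i\le m$, smoothness gives
$$f_i(x+u)\le f_i(x)+g_i^\top u+\zeta s+s^2/2\le f_i(x)+b_i-s^2/4,$$
which is (3). ∎

### B. Proof of Lemma 2

The bound $E_{j+1}\le A$ follows from $R_j\le r$ and $\rho_{j+1}\le1$.

Put $z_j=\hat g_{\mu_j}-y_j$. With $\mu=\mu_j$ fixed, (PROBE) prescribes $P_jy$ and restricts $P_j^\perp y$ to a ball centered at zero. Hence $P_j^\perp y_j$ is a multiple of $P_j^\perp\hat g_{\mu_j}$, and so $y_j,z_j\in S_{j+1}$.

Take $g_i$ from Lemma 1. The equality constraint in round $j$ reads $P_j(y-g_\mu)=0$, so the feasible sets of (PROBE) are convex and decrease with $j$. For $j\ge1$, optimality in round $j-1$ gives $z_j^\top z_{j-1}\ge R_{j-1}^2$. Since $z_{j-1}\in S_j$, we obtain
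$$\|P_jz_j\|\ge R_{j-1}.$$
This also holds for $j=0$.

Let $d=g_{\mu_j}-\hat g_{\mu_j}$. Then $\|d\|\le r$ and $P_jd=-P_jz_j$. Consequently,
$$g_{\mu_j}=y_j+P_j^\perp z_j+P_j^\perp d,\qquad\|P_j^\perp z_j\|^2\le R_j^2-R_{j-1}^2,\qquad\|P_j^\perp d\|^2\le r^2-R_{j-1}^2.$$
By (2) and Lemma 1, $g_{\mu_j}^\top v+b_{\mu_j}\ge\sigma(x)-\zeta$. We also have
$$y_j^\top v+b_{\mu_j}\le\|y_j\|\rho_{j+1}+b_{\mu_j}\le s\max\{s,\rho_{j+1}\},$$
$$(P_j^\perp d)^\top v\le\tfrac12(r^2-R_{j-1}^2)+\tfrac12(1-\rho_j^2)=A-E_j.$$
Subtracting these two bounds, and using $P_j^\perp z_j\in S_{j+1}\cap S_j^\perp$, yields
$$E_j+\gamma_j\le(P_j^\perp z_j)^\top v\le\sqrt{R_j^2-R_{j-1}^2}\ \sqrt{\rho_{j+1}^2-\rho_j^2}.$$
The last product is at most $R_j\rho_{j+1}$. By the arithmetic–geometric mean inequality, it is also at most $E_{j+1}-E_j$. ∎

### C. Proof of Theorem 2

*Feasibility and cost.* Every call has $s=\theta/8\le1$ and $\zeta\le s/4$. Lemma 1 and Proposition 1 therefore give strict feasibility and descent.

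An iteration that takes its step at $\theta=2^\ell\sqrt\delta$ makes at most $1+(\ell+1)K\le4^\ell(K+1)$ queries. It decreases $f_0$ by at least $4^\ell\delta/256$. Hence there are at most $256\Delta/\delta$ such iterations, and together they make at most $256(K+1)\Delta/\delta$ queries. The final iteration makes one gradient query and at most $2+\log_2(1/\delta)$ calls.

*Accuracy.* Suppose that the output has $\sigma(x)>1+\delta$, and fix a maximizer $v$ in (2). Then $\sigma(x)-\zeta-A\ge\delta-5\zeta/2\ge\delta/2$. We claim that each call in the final iteration satisfies
$$\delta+\rho_0^2\ge\theta^2\quad\Longrightarrow\quad\delta+\rho_K^2\ge4\theta^2.\tag{5}$$

Assume that the premise holds and the conclusion fails. For $j<K$, we then have $\rho_{j+1}<2\theta$, and hence $\gamma_j\ge\delta/2-\theta^2/4$. Define
$$X_j=\frac{E_j+\delta/2-\theta^2/4}{8\theta^2}.$$
The premise gives $X_0\ge1/32$. The first part of (4) gives $X_{j+1}\ge2X_j$, so $X_6\ge2$.

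The second part of (4) gives $R_j\ge4\theta X_j$. Since $\delta+\rho_{j+1}^2\ge\theta^2$, we have $8\theta^2X_{j+1}\ge R_j^2/2$, and therefore
$$X_{j+1}\ge X_j^2.$$
It follows that $X_K\ge2^{2^{K-6}}\ge1/\delta$. But $X_K\le(A+\delta/2)/(8\delta)<1/\delta$. This contradiction proves (5).

The premise of (5) holds for the first call, and the conclusion for each call is the premise for the next. The last call has $\theta>1$, so it ends with $\delta+\rho_K^2>4$. This is impossible because $\rho_K\le1$. ∎

### D. A Hiding Lemma

Both lower bounds fix parts of the instance only after seeing the queries. A *block* is a subspace spanned by $N$ standard basis vectors. The notation of each construction is local to its proof.

**Lemma 3.** Let $\nu>0$. Given at most $J$ vectors and a block with $N\ge J/\nu^2$, the block contains a standard basis vector $e$ and a vector $\bar e$ such that $\bar e$ is orthogonal to the given vectors, $\|\bar e\|\le1$, and $\|e-\bar e\|\le\nu$.

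*Proof.* Let $\Pi$ be the projector onto the span of the components of the given vectors in the block. Its trace is at most $J$, so some basis vector of the block has $\|\Pi e\|^2\le J/N$. Take $\bar e=e-\Pi e$. ∎

### E. Proof of Theorem 3

*Instance.* Choose $\eta\in(0,1)$ with $c_k/(1+\eta)-2\eta>c$. Let $\nu=\eta^2/12$ and $N\ge(k+1)/\nu^2$. Define positive numbers $a_l$ by
$$a_l^2=\frac{2^l}{2^{k+1}-1}\quad(0\le l\le k),\qquad a_{k+1}=\frac2\eta.$$
Then $\sum_{l\le k}a_l^2=1$ and
$$1+a_j^2-\sum_{l<j}a_l^2=c_k,\qquad0\le j\le k.\tag{6}$$

The space has orthonormal basis $e_0$ and $e_{l,i}$, for $l\in[k+1]$ and $i\in[N]$. In block $l$, Lemma 3 will supply $e_l=e_{l,i_l}$ and $\bar e_l$. Put $\bar e_0=e_0$. For $\omega\in[N]^{k+1}$, let $j(\omega)$ be the length of the longest common prefix of $\omega$ and $\omega^\star=(i_1,\dots,i_{k+1})$. Set
$$\hat g_\omega=a_0e_0+\sum_{l=1}^{k+1}a_le_{l,\omega_l},\qquad g_\omega=\hat g_\omega-\sum_{0\le l<j(\omega)}a_l\bar e_l+\sum_{j(\omega)\le l\le k}a_l\bar e_l.$$
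The vectors $\bar e_l$ are mutually orthogonal, so $\|g_\omega-\hat g_\omega\|\le1$. Let $g_\omega^\circ$ be $g_\omega$ with each $\bar e_l$ replaced by $e_l$. Then $\|g_\omega-g_\omega^\circ\|\le\nu$.

Let $W$ be a finite set of unit vectors with $\max_{w\in W}w^\top x\ge\|x\|/2$ for all $x$. The objective is $f_0(x)=2e_0^\top x/a_0$. One constraint is $-f_0(x)-4\le0$, which makes $f^\star$ finite. These two gradients are reported exactly. The other constraints are
$$(g_\omega+\eta w)^\top x-\tau\eta a_0/8\le0,\qquad\omega\in[N]^{k+1},\ w\in W,$$
with estimates $\hat g_\omega+\eta w$ at every point. The origin is strictly feasible.

*Oracle.* We may assume that there are exactly $k$ further queries $x_1,\dots,x_k$. Write $x_{k+1}=u$. On receiving $x_q$, choose $i_q$ and $\bar e_q$ by applying Lemma 3 to $x_1,\dots,x_q$.

The values at $x_q$ involve $\bar e_l$ only for $l<q$. The sign of such a term depends on whether $j(\omega)\ge l+1$, which is determined by $i_1,\dots,i_q$. So each answer can be given when it is requested, and it agrees with the final instance.

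*No progress.* We have $g^\circ_{\omega^\star}=a_{k+1}e_{k+1}$. Hence
$$\|g_{\omega^\star}-a_{k+1}\bar e_{k+1}\|\le(1+2/\eta)\nu\le\eta/4.$$
Every $x=tu$ is orthogonal to $\bar e_{k+1}$, so $\max_{w\in W}(g_{\omega^\star}+\eta w)^\top x\ge\eta\|x\|/4$. If $x$ is feasible, then $\|x\|\le\tau a_0/2$, and thus $f_0(x)\ge-\tau$.

*Residual.* Let $v=\sum_{l\le k}a_le_l+\eta e_{k+1}$, so that $1\le\|v\|\le1+\eta$. If $j=j(\omega)\le k$, then (6) gives
$$(g_\omega^\circ)^\top v\ge\sum_{l\le j}a_l^2+1-2\sum_{l<j}a_l^2=c_k.$$
Moreover, $(g^\circ_{\omega^\star})^\top v=\nabla f_0^\top v=2\ge c_k$. Now use $v/\|v\|$ in (2). The constraint $-f_0-4\le0$ contributes at least $2$, so
$$\sigma(0)\ge\frac{c_k}{1+\eta}-\nu-\eta>c.\qquad∎$$

### F. Proof of Theorem 4

The objective forces the method to make gradient queries near $T$ successive points. Each point after the first is covered by an obstacle that takes $k$ queries to clear. We will have $T=\Theta(\Delta/\delta)$ and $k=\Theta(\log\log(1/\delta))$.

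*Step 1: A chain function.* Define
$$\phi(\tau)=\begin{cases}\frac14-\frac12\tau|\tau|,&\tau\le\frac12,\\[2pt]\frac12(1-\tau)^2,&\tau\ge\frac12.\end{cases}$$
Its derivative is 1-Lipschitz, $|\phi'(\tau)|=\operatorname{dist}(\tau,\{0,1\})$, and $\frac18(1-\tau)^2\le\phi(\tau)\le\frac12(1-\tau)^2$.

Let $\chi:\mathbb R^T\to[0,1]$ be a radial function with a fixed smooth profile, equal to $1$ for $\|y\|\le1/8$ and to $0$ for $\|y\|\ge1/4$. Its gradient and Hessian norms are bounded independently of $T$. Let $\pi_t\in\{0,1\}^T$ have ones in exactly its first $t$ coordinates. For a vertex $\pi\ne\pi_T$, let $t(\pi)$ be the index of its first zero coordinate. Set
$$F(y)=B\sum_{t=1}^T\phi(y_t)-\sum_{\pi\in\{0,1\}^T\setminus\{\pi_T\}}\chi(y-\pi)\,y_{t(\pi)}.$$
The terms of the second sum have disjoint supports, so its gradient has norm at most an absolute constant $B_1$. Take $B=8(B_1+1)$. Then $\nabla F$ is Lipschitz with an absolute constant, $F(0)=BT/4$, and $F\ge-1/4$. We need two further properties.

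- **(F1)** If $y_T=0$, then $\|\nabla F(y)\|\ge1$.
- **(F2)** Let $t<T$ and suppose that $y_{t'}=0$ for all $t'>t$. Then $\partial_{t'}F(y)=0$ for $t'>t+1$. Also, $\partial_{t+1}F(y)=0$ unless $\|y-\pi_t\|<1/4$.

For (F1), if $y$ is at distance at least $1/8$ from all vertices, then $\|\nabla F(y)\|\ge B/8-B_1=1$. Otherwise $y$ is within $1/8$ of a vertex $\pi\ne\pi_T$, and $\partial_{t(\pi)}F(y)=-B|y_{t(\pi)}|-1$.

For (F2), note that $\phi'(0)=0$. A vertex $\pi$ with $\|y-\pi\|<1/4$ vanishes beyond coordinate $t$, and so does $\nabla\chi(y-\pi)$, by radial symmetry. Finally, $t(\pi)\le t+1$, with equality only for $\pi=\pi_t$.

For $t\in[T]$, also define
$$\chi_t(y)=\chi\Big(\frac{y-\pi_t}2\Big),\qquad D_t(y)=\sum_{t'\le t}\phi(y_{t'})+\frac12\sum_{t'>t}y_{t'}^2.$$
The function $D_t$ is nonnegative with a 1-Lipschitz gradient, and
$$\tfrac18\|y-\pi_t\|^2\le D_t\le\tfrac12\|y-\pi_t\|^2,\qquad\|\nabla D_t\|\le\sqrt{2D_t}\le1+\tfrac12D_t.\tag{7}$$
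If a coordinate of $y$ is zero, then the corresponding partial derivatives of every $D_t$ and every $\chi_t$ vanish at $y$.

*Step 2: Parameters.* Let $C$ be a sufficiently large absolute constant. Put $a=\sqrt{8\delta}$ and $M_j=100^{4^j}$, so that $M_j=M_{j-1}^4$. Let $k$ be the largest integer with $aM_k\le1/2$, and set
$$T=\Big\lfloor\frac{\Delta}{8CB\delta}\Big\rfloor,\quad J=k(T-1),\quad R=\frac{32}a,\quad\nu=\frac{a^2}{2kR},\quad N=\Big\lceil\frac{J+1}{\nu^2}\Big\rceil,\quad\Gamma=\frac{16\sqrt{TkN}}a.$$
For small enough $\delta_0$ and $c$, we have $k\ge1$, $T\ge2$, and $J\ge c\Delta\delta^{-1}\log\log(1/\delta)$. We show that $J$ queries do not suffice.

Let $q_l=aM_l$ and $Q_j=\sum_{1\le l<j}q_l^2$. Then $Q_0=0$, and for $j\in[k]$,
$$Q_j\le1,\qquad6a^2+Q_j\le2a^2M_{j-1}^2.\tag{8}$$

*Step 3: Instance.* The variable is $x=(\xi,z)$, where $\xi\in\mathbb R^{J+T+2}$ and $z$ has one block for each $(t,l)\in[T]\times[k]$. The basis vectors of that block are $e_{t,l,i}$, $i\in[N]$.

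The oracle will choose orthonormal vectors $u_0,\dots,u_T$ in the $\xi$-space. It will also choose vectors $e_{t,l}=e_{t,l,i_{t,l}}$ and $\bar e_{t,l}$ by Lemma 3. Write $w=u_0^\top\xi$, and $y_t=u_t^\top\xi/(Ca)$ for $t\in[T]$. The objective is
$$f_0(x)=Ca^2F(y)+\{\sin w\}.$$
For $t\in[T]$ and $\omega\in[N]^k$, let $j$ be the length of the longest common prefix of $\omega$ and $(i_{t,1},\dots,i_{t,k})$. We impose $f_{t,\omega}\le0$, where
$$\begin{aligned}f_{t,\omega}(x)={}&a^2\big(6\cdot\mathbf 1_{j\ge1}\,\chi_t(y)-5-D_t(y)\big)+\sum_{l=1}^kq_le_{t,l,\omega_l}^\top z\\&+\Big\{(1-Q_j)w-\sum_{1\le l<j}q_l\bar e_{t,l}^\top z\Big\}.\end{aligned}$$
We also impose
$$\Gamma z_\iota-1\le0\ \text{ for every coordinate }\iota,\qquad\tfrac12(\|z\|^2-R^2)\le0.\tag{9}$$

The estimates are the gradients with the terms in braces omitted. The errors have norm at most one, because $|\cos w|\le1$ and $(1-Q_j)^2+Q_j\le1$. All gradients are 1-Lipschitz for large $C$; for $f_0$, this uses the orthogonality of $u_0$ to $u_1,\dots,u_T$. The point $x^0=0$ is strictly feasible, since $\chi_t(0)=0$. Its objective gap is at most $Ca^2(BT+1)/4+1\le\Delta$.

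*Step 4: Oracle.* *Opening stage $t$* means choosing $u_t$ orthogonal to the previously chosen $u_{t'}$ and to all queries so far, including the current one. The vector $u_0$ is chosen last. Thus, if a query arrives when exactly the stages $1,\dots,t$ are open, it has $w=0$ and $y_{t'}=0$ for all $t'>t$.

Before answering each of the first $J$ queries, the oracle applies two rules.

1. If exactly the stages $1,\dots,t$ are open, with $0\le t<T$, and this is a gradient query with $\|y-\pi_t\|<1/4$, it opens stage $t+1$.
2. If this is the $l$-th query after the one that opened some stage $t'$, with $l\in[k]$, it chooses $i_{t',l}$ and $\bar e_{t',l}$ by applying Lemma 3 to all queries so far.

When the method stops or asks for query $J+1$, the oracle makes all remaining choices. It does so in the same way, treating the output, if any, as one more query.

We check that every answer depends only on choices already made. By (F2) and the last sentence of Step 1, the estimates involve only vectors $u_t$ that have been chosen. For a stage $t$ that was not open before the query, $\chi_t$ vanishes near $y$ and every $\bar e_{t,l}^\top z$ is zero. So its prefix lengths do not affect the answer.

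At the $l$-th query after stage $t$ opens, $\mathbf 1_{j\ge1}$ is known and $\bar e_{t,l'}^\top z=0$ for $l'\ge l$. For $l'<\min\{l,k\}$, the condition $l'<j$ depends only on $i_{t,1},\dots,i_{t,l'+1}$, which are known. Hence all answers agree with the final instance.

*Step 5: Each stage takes more than $k$ queries.* Suppose that one of the $k$ queries following the opening of stage $t\ge1$ opens stage $t+1$. It is a gradient query, so it is feasible, and in particular $\|z\|\le R$. At this point $\chi_t=1$, $D_t\le1/32$, $w=0$, and $\bar e_{t,k}^\top z=0$. For $\omega=(i_{t,1},\dots,i_{t,k})$, we get
$$f_{t,\omega}(x)=a^2(1-D_t)+\sum_{l=1}^kq_l(e_{t,l}-\bar e_{t,l})^\top z\ge\tfrac{31}{32}a^2-k\nu R>0.$$
This contradicts feasibility. So stage $T$ is not opened within $J$ queries. A method that stops by then returns a feasible point with $y_T=w=0$.

*Step 6: Every such point has a large residual.* Fix a feasible $x$ with $y_T=w=0$. We construct a vector $v$ for (2). For $t\in[T]$ and $j\in[k]$, let
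$$\alpha_{t,j}=\begin{cases}2a/M_{j-1}^2,&D_t(y)<4M_{j-1}^2,\\0,&\text{otherwise.}\end{cases}$$
In either case, (8) gives
$$q_j\alpha_{t,j}+\tfrac12a^2D_t\ge2a^2M_{j-1}^2\ge6a^2+Q_j.\tag{10}$$
If $\alpha_{t,j}$ and $\alpha_{t',j}$ are both nonzero, then (7) gives $|t-t'|=\|\pi_t-\pi_{t'}\|^2<128M_{j-1}^2$. So for each $j$, at most $128M_{j-1}^2$ of these numbers are nonzero. Therefore
$$\sum_{t,j}\alpha_{t,j}^2\le512a^2\sum_{j\ge1}M_{j-1}^{-2}\le a^2/16.$$

Let $\mathbf 1$ be the all-ones vector of the $z$-space, so that $\|\mathbf 1/\Gamma\|=a/16$. With a coordinatewise minimum, define
$$\bar\alpha=\sum_{t,j}\alpha_{t,j}e_{t,j}+\mathbf 1/\Gamma,\qquad z'=\min\{(1-4/R^2)z,\ -\bar\alpha\}.$$
By (9), $0\le(1-4/R^2)z-z'\le\bar\alpha+\mathbf 1/\Gamma$ coordinatewise. Hence
$$\|z-z'\|\le\frac4R+\frac a4+\frac a8=\frac a2,\qquad\|z'\|^2\le(1-4/R^2)R^2+\|\bar\alpha\|^2\le R^2-3.$$
Let $U$ have columns $u_1,\dots,u_T$, and take
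$$v=\Big(a\,\frac{U\nabla F(y)}{\|\nabla F(y)\|}+\big(1-\tfrac34a^2\big)u_0,\ \ z-z'\Big).$$
Then $\|v\|^2\le\frac54a^2+(1-\frac34a^2)^2\le1$.

By (F1), the objective satisfies $\nabla f_0^\top v\ge a^2+1-\frac34a^2=1+\frac14a^2$. It remains to bound $\nabla f^\top v-f$ for each constraint $f$.

For a coordinate constraint in (9), this quantity is $1-\Gamma z'_\iota\ge2$. For the ball constraint, it is $\frac12(R^2-\|z'\|^2+\|z-z'\|^2)\ge\frac32$. For $f_{t,\omega}$, it is the sum of three contributions.

- The terms in $y$ contribute at least $a^2(4+\frac12D_t-6\cdot\mathbf 1_{j\ge1})$. Indeed, by (7), their derivative along $v$ has absolute value at most $(a^2/C)(6\|\nabla\chi_t\|+1+\frac12D_t)$. This is at most $a^2(1+\frac12D_t)$ for large $C$.
- The term in $w$ contributes $(1-Q_j)(1-\frac34a^2)\ge1-Q_j-\frac34a^2$.
- The terms in $z$ form a linear function $\psi^\top z$, which contributes $-\psi^\top z'$. Here
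$$\psi=\sum_{l\ge\max\{j,1\}}q_le_{t,l,\omega_l}+\sum_{1\le l<j}q_l(e_{t,l}-\bar e_{t,l}).$$
Since $z'\le-\bar\alpha\le0$ and $k\nu R=a^2/2$, the contribution is at least $q_j\alpha_{t,j}-a^2/2$. For $j=0$, the product $q_j\alpha_{t,j}$ is read as zero.

The sum is at least $1+2a^2$. This is immediate for $j=0$ and follows from (10) for $j\ge1$. Thus (2) gives
$$\sigma(x)\ge1+\tfrac14a^2=1+2\delta.$$
A method that guarantees $\sigma\le1+\delta$ must therefore make more than $J$ queries on this instance. ∎
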